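# Identical Tokens Under a Mean Launch Constraint: How Far Is Exponential First-Passage from the Worst Case?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter launches exactly $M$ identical tokens with mean launch time at most $\tau$. The first-passage times are i.i.d. with unit mean, and the receiver sees only the sorted arrival times. For $M=1$, exponential first-passage minimizes capacity. Rose and Mian left capacity bounds for general $M$ open. We determine how far the exponential is from the worst density, which may depend on $M$ and $\tau$. For $\tau\ge1$, both capacities are of order $M\log(1+\sqrt{\tau/M})$. For $\tau\to0$ with $\tau\ge M^{-1/2}$, the worst-case capacity is $(\frac23+o(1))\,\tau\sqrt M\log(1/\tau)$. More generally, we find its exact asymptotics whenever $\tau\to0$ no faster than a power of $1/M$. In that regime, asymptotically worst densities converge weakly to a triangular density of mean $1/2$, and the other half of their mean escapes to infinity. As $M\to\infty$, the largest ratio over all $\tau$ of exponential to worst-case capacity is $(1+o(1))\sqrt{3M}/\log M$.

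## I. Introduction

For a single token under a mean launch constraint, exponential first-passage is the worst corruption of a given mean [1], [2]. Rose and Mian [3], [4], and with Song [5], studied the channel in which $M$ identical tokens arrive in unknown order. In [4] they showed that the exponential is no longer the worst case when a deadline replaces the mean constraint. They also computed the ordering entropy of the mean-constrained input of [1], and they closed by proposing upper and lower capacity bounds for identical tokens under a mean constraint.

We supply such bounds and show that the worst-case theorem of [1] fails for identical tokens, by an unbounded factor. Measure time in units of the mean first-passage time. Let $C_e$ be the capacity under exponential first-passage, and let $W$ be the infimum of the capacity over first-passage densities of unit mean. As in [4], all $M$ tokens must be launched. We prove three results.

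- For $\tau\ge1$, both $W$ and $C_e$ are within absolute constant factors of $M\log(1+\sqrt{\tau/M})$ (Theorem 2).
- If $\tau\to0$ and $\log(1/\tau)=O(\log M)$, then
$$W\sim\tfrac23\,\tau\sqrt M\,\sqrt{\log^2\tfrac1\tau-\log_+^2\tfrac1{\tau\sqrt M}},$$
and every asymptotically worst sequence of densities converges weakly to $\frac43(1-\frac23s)_+$, $s\ge0$ (Theorem 5).
- As $M\to\infty$, $\sup_{\tau>0}C_e/W\sim\sqrt{3M}/\log M$ (Theorem 6).

For example, if $\tau=M^{-a}$ with $\frac12<a<1$, then $C_e\to\infty$ while $W\to0$.

The reason is that a small $\tau$ forces almost all tokens to leave early. A first-passage tail close to $s^{-2}$ turns a few of them into background noise, which hides the tokens launched later. The worst density must therefore divide its mean between spreading the signal and producing this background. Shuffled reports hide one another in a similar way in the privacy blanket of [6].

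Other multi-token capacity results limit the numbers of time slots and molecules [7] or use bounded release intervals [8]. We know of no earlier determination of the order of $C_e$ or $W$.

Our upper bounds compare the sorted output with an i.i.d. sample and then apply a covering argument [9]. This plan has been used for noisy permutation channels [10]–[13]. The closest bounds, due to Han and Niles-Weed [12], involve the $\chi^2$ capacity of the whole channel, which is infinite here. We instead adapt Stam's sampling argument [14] to obtain a bound that is local in time. Our lower bound uses sparse on–off signaling, as for the low-power optical intensity channel [15], whose sharp asymptotics are due to Li [16].

## II. Brief Problem Description

Tokens are launched at times $\mathbf T=(T_1,\dots,T_M)\in[0,\infty)^M$. Token $m$ arrives at $S_m=T_m+D_m$. The $D_m$ are i.i.d. with density $g$ on $[0,\infty)$ and are independent of $\mathbf T$. The output is the sorted vector $\vec{\mathbf S}$. Define
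$$C_g(M,\tau)=\sup\Big\{I(\vec{\mathbf S};\mathbf T):E\sum_mT_m\le M\tau\Big\},\qquad W(M,\tau)=\inf_{g:\,E[D]=1}C_g(M,\tau).$$
Thus $C_g$ is the capacity in nats per use of the independent parallel channels proposed in [4]. We write $C_e$ when $g(s)=e^{-s}$. For mean first-passage time $1/\mu$, replace $\tau$ by $\mu\tau$ throughout.

| Symbol | Meaning |
|---|---|
| $B=\sum_mt_m$ | Total launch time of a schedule $\mathbf t$ |
| $g_m(s)=g(s-t_m)$ | Arrival density of token $m$ |
| $\nu=\sum_mg_m$ | Arrival intensity |
| $x$ | $\tau\sqrt M$ |
| $\ell$ | $\log(1/\tau)$ |
| $\Lambda$ | $\big(\ell^2-\log_+^2(1/x)\big)^{1/2}$, where $\log_+=\max\{\log,0\}$ |
| $\phi_*$ | The triangular density $\frac43(1-\frac23s)_+$ on $[0,\infty)$ |
| $H_B$ | Binary entropy function |

*TABLE I: Notation*

The density $\phi_*$ has mean $1/2$, and $\|\phi_*\|_2^2=8/9$.

The *short-launch regime* is any sequence of pairs $(M,\tau)$ with $\tau\to0$ and $\ell=O(\log M)$. If $x\ge1$, then $\Lambda=\ell$. Otherwise $\Lambda^2=(\ell-\frac14\log M)\log M$. Hence $\Lambda$ has the same order as $\ell$ throughout this regime.

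We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$.

## III. Key Results from Earlier Work

The single-token theorem [1], [2] states that $C_e(1,\tau)=W(1,\tau)=\log(1+\tau)$. Launching all tokens together and keeping the first arrival gives an exponential channel with mean delay $1/M$. Labeling the tokens gives $M$ separate channels. Therefore
$$\log(1+M\tau)\le C_e(M,\tau)\le M\tau.\tag1$$

Sorting discards only a permutation, so for every $g$ we have [3]
$$I(\vec{\mathbf S};\mathbf T)\ge I(\mathbf S;\mathbf T)-\log M!.\tag2$$
Consider exponential first-passage, the i.i.d. input of [1], and a fixed load $\rho=M/\tau$. The ordering entropy in [4, Theorem 7] gives
$$\lim_{M\to\infty}\frac{I(\vec{\mathbf S};\mathbf T)}M=1-\log\rho+\frac{E\log K!}{\rho}=\frac{H(K)}\rho,\qquad K\sim\mathrm{Poisson}(\rho).\tag3$$
We use (3) only for comparison.

Two elementary properties will be used repeatedly.

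*Monotonicity.* $C_g(M,\tau)$ is nondecreasing in $\tau$, and $C_g(M,\tau)/\tau$ is nonincreasing. The second statement follows by mixing an input with $\mathbf T=\mathbf 0$ and using concavity of mutual information. Both statements pass to $W$.

*Degradation.* Convolving $g$ with another delay law cannot increase $I(\vec{\mathbf S};\mathbf T)$, since the receiver could add the extra delays itself. A constant delay changes nothing, so $W$ is also the infimum over densities of mean at most one.

We also need two standard estimates.

*Bernstein's inequality.* If $Z$ is a sum of independent $[0,1]$-valued variables and has variance at most $v$, then
$$P(Z-EZ\ge u)\le\exp\Big(-\frac{u^2}{2v+2u/3}\Big).$$

*Bracketing* [17, Theorem 2.7.5]. For any probability measure $Q$ and $0<\delta\le1$, there are $e^{O(1/\delta)}$ pairs of functions, each pair at $L^2(Q)$ distance at most $\delta$, such that every monotone function $\mathbb R\to[0,1]$ lies between the members of some pair. The implied constant is absolute.

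## IV. A General Upper Bound for $I(\vec{\mathbf S};\mathbf T)$

### A. Reduction to the Arrival Intensity

For a schedule $\mathbf t$, define the functions
$$V=\sum_m\Big(g_m-\frac\nu M\Big)^2,\qquad F=6\min_{1/2\le\gamma\le3/4}V^\gamma\nu^{1-2\gamma},$$
with $F=0$ where $\nu=0$. Since the average minimizes the sum of squared deviations,
$$V\le\sum_mg_m^2\qquad\text{and}\qquad V\le\sum_m(g_m-g)^2.\tag4$$
Let $d(u,v)=u\log(u/v)-u+v$.

**Theorem 1. An Upper Bound in Terms of the Intensity:** *Let $\mathcal Q$ be a countable family of nonnegative integrable functions, with lengths satisfying Kraft's inequality $\sum_qe^{-\mathrm{len}(q)}\le1$. For every $g$ and every input law,*
$$I(\vec{\mathbf S};\mathbf T)\le E\left[\int F+\inf_{q\in\mathcal Q}\Big(\int d(\nu,q)+\mathrm{len}(q)\Big)\right].$$

**Proof: Theorem 1.** Let $P_{\mathbf t}$ be the law of the arrivals listed in uniformly random order. This list carries the same information as $\vec{\mathbf S}$. Discard any $q$ with zero integral, and put $\hat q=q/\int q$ and $\bar g=\nu/M$. Using $\sum_qe^{-\mathrm{len}(q)}\hat q^{\otimes M}$ as the reference output measure gives
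$$I(\vec{\mathbf S};\mathbf T)\le E\inf_q\big[\mathrm{KL}(P_{\mathbf T}\|\hat q^{\otimes M})+\mathrm{len}(q)\big].$$
Every coordinate of $P_{\mathbf t}$ has density $\bar g$, so
$$\mathrm{KL}(P_{\mathbf t}\|\hat q^{\otimes M})=\mathrm{KL}(P_{\mathbf t}\|\bar g^{\otimes M})+\int\nu\log\frac\nu q+M\log\frac{\int q}M.$$
The last two terms sum to at most $\int d(\nu,q)$, because $\log z\le z-1$.

For the first term, reveal the labels of the first $M-r$ entries of the list. The next entry then has density $\bar g_r$, the average of the $g_m$ over a uniformly random set of $r$ labels. The chain rule and convexity give
$$\mathrm{KL}(P_{\mathbf t}\|\bar g^{\otimes M})\le\sum_{r=1}^ME\,\mathrm{KL}(\bar g_r\|\bar g).$$
At each point, $\bar g_r$ has mean $\bar g$ and variance at most $V/(Mr)$. Jensen's inequality under the law tilted by $\bar g_r/\bar g$ gives
$$E\Big[\bar g_r\log\frac{\bar g_r}{\bar g}\Big]\le\bar g\log\frac{E\bar g_r^2}{\bar g^2}\le\frac\nu M\log\Big(1+\frac{MV}{r\nu^2}\Big).$$
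Now use $\log(1+z)\le z^\gamma/\gamma$ and $\sum_{r\le M}r^{-\gamma}\le M^{1-\gamma}/(1-\gamma)$. The sum over $r$ is at most $V^\gamma\nu^{1-2\gamma}/(\gamma(1-\gamma))$ for each $\gamma\in[\frac12,\frac34]$, and hence at most $F$. Integration completes the proof. $\bullet$

### B. Describing the Intensity Cell by Cell

We record four elementary bounds:
$$d(u,v)\le\frac{(u-v)^2}{2\min\{u,v\}},\qquad d(u,v)\le\frac{(u-v)^2}v,\tag5$$
$$d(u,v)\le|u-v|\Big(1+\log_+\frac uv\Big),\qquad d(u,v)\le4(\sqrt v-\sqrt u)^2\ \text{ if }v\ge u.\tag6$$
The first is Taylor's theorem in $u$. The second and third follow from $\log z\le z-1$, and the fourth follows from the second.

For a bounded interval $J$, let $\|r\|_J$ be $\sup_J|r|$ plus the total variation of $r$ on $J$. There is a countable family of bounded functions on $J$, with lengths satisfying Kraft's inequality, such that every $r$ of finite norm has a member $\tilde r$ with
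$$\tilde r\ge r,\qquad\int_J(\tilde r-r)^2+\mathrm{len}(\tilde r)\lesssim1+\|r\|_J^{2/3}.\tag7$$
The constant depends only on an upper bound for the length of $J$.

To see this, fix an integer $i\ge1$. If $\|r\|_J\le i^{3/2}$, then $r$ is the sum of two monotone functions bounded by $i^{3/2}$. Bracketing with $\delta=1/i$ provides $e^{O(i)}$ upper approximations with squared error $O(i)$. Give each the length $i$ plus the logarithm of their number. Choosing the least admissible $i$ proves (7).

Now partition $[0,\infty)$ into bounded cells $J_k$. Fix an integrable default function $q_0\ge0$, summable weights $p_k\in(0,1]$, and for each cell a rule that turns $\tilde r$ into a function $q$ on that cell. Negative values of $q$ are replaced by zero. A member of $\mathcal Q$ *flags* finitely many cells, uses such a function on each of them, and equals $q_0$ elsewhere. Its length is
$$\sum_kp_k+\sum_{k\text{ flagged}}\big(\log(1/p_k)+\mathrm{len}(\tilde r_k)\big).$$
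Kraft's inequality holds because $\prod_k(1+p_k)\le e^{\sum_kp_k}$. Theorem 1 therefore gives
$$I(\vec{\mathbf S};\mathbf T)\le\sum_kp_k+E\sum_k\Gamma_k,\tag8$$
where the cost of cell $k$ is
$$\Gamma_k=\int_{J_k}F+\begin{cases}\int_{J_k}d(\nu,q_0)&\text{if unflagged,}\\[2pt]\log(1/p_k)+\mathrm{len}(\tilde r_k)+\int_{J_k}d(\nu,q)&\text{if flagged.}\end{cases}$$
The flags and the $\tilde r_k$ may be chosen separately for each schedule.

## V. Exponential First-Passage With a Mean Constraint

Constants in this section are absolute unless marked otherwise.

### A. Upper Bounds

Let $g(s)=e^{-s}$ and $K=\sqrt{M(1+\tau)}$. For $k\ge1$, take
$$J_k=[k-1,k),\qquad p_k=e^{-k/K},\qquad q_0(s)=e^{-s/K},\qquad\nu_k=\nu(k).$$
The function $e^s\nu(s)$ is nondecreasing. Hence $\nu\le e\nu_k$ on $J_k$, $\|\sqrt\nu\|_{J_k}\lesssim\sqrt{\nu_k}$, and
$$\sum_kk\nu_k\le e\int s\,\nu(s)\,ds=e(B+M).$$
By (4), $V\le\min\{\nu,\nu^2\}$. Taking $\gamma=\frac12$ and $\gamma=\frac23$ gives $F\lesssim\min\{\nu,\nu^{1/3}\}$.

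Flag the finitely many cells with $\nu_k>1$, using $r=\sqrt\nu$ and $q=\tilde r^2$. By (6) and (7), such a cell costs $O(k/K+\nu_k^{1/3})$. On an unflagged cell $\nu\le e$, so $d(\nu,q_0)\le\nu s/K+q_0$. In both cases,
$$\Gamma_k\lesssim\frac{k\nu_k}K+\min\{\nu_k,\nu_k^{1/3}\}+\int_{J_k}q_0.$$
For $k>K$, the middle term is at most $k\nu_k/K$. For $k\le K$, comparing $\nu_k^{2/3}$ with $K/k$ shows that it is at most $k\nu_k/K+\sqrt{K/k}$. Thus $\sum_k\Gamma_k\lesssim K+(B+M)/K$, and (8) gives
$$C_e(M,\tau)\lesssim\sqrt{M(1+\tau)}.\tag9$$

Two further bounds come from rounding. We may assume that $\mathbf T$ is sorted. Let $\mathbf T'$ be $\mathbf T$ rounded down to a grid. For $t\ge t'$, the exponential satisfies $\mathrm{KL}(g(\cdot-t)\|g(\cdot-t'))=t-t'$. Therefore
$$I(\vec{\mathbf S};\mathbf T)\le H(\mathbf T')+E\sum_m(T_m-T'_m).$$
Recall that a nonnegative integer variable of mean $a$ has entropy at most $\log(1+a)+a\log(1+1/a)\le\log(1+a)+1$.

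First use the integer grid. The gaps $G_r=T'_{M-r+1}-T'_{M-r}$, with $T'_0=0$, determine $\mathbf T'$ and satisfy $\sum_rrEG_r\le M\tau$. Hence
$$H(\mathbf T')\le M+\sum_{r=1}^M\log(r+rEG_r)-\log M!.$$
Concavity and $M!\ge(M/e)^M$ yield
$$C_e(M,\tau)\le3M+M\log(1+\tau/M).\tag{10}$$

Next use the grid consisting of $0$ and the points $\delta\tau(1+\delta)^k$, $k\ge0$. The expected total rounding error is at most $2\delta M\tau$. The number of tokens rounded to the $k$th positive point has mean at most $(M/\delta)(1+\delta)^{-k}$. Summing the entropies of these counts gives, for fixed $\delta>0$ and $M\ge2$,
$$C_e(M,\tau)\le2\delta M\tau+O_\delta(\log^2M).\tag{11}$$

### B. Lower Bounds

Let $g$ have unit mean and let $1\le M\tau\le M^2$. Put $N=\lfloor\sqrt{M\tau}\rfloor$ and $L=100N$. Suppose that
$$M\,P(D\ge L)\le N/2.\tag{12}$$
By Markov's inequality, (12) holds for every $g$ when $\tau\ge1$. For the exponential, it also holds when $M\tau\ge\log^2M$.

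Choose $t_1,\dots,t_N$ independently and uniformly in $[L,2L]$. Given independent fair bits $X_k$, launch token $k\le N$ at $X_kt_k$ and all other tokens at zero. Decode $X_k=1$ if some token arrives in $[t_k,t_k+2)$.

The miss probability is at most $P(D\ge2)\le\frac12$. Averaged over the $t_k$, the false-alarm probability is at most
$$\frac{2N}L+\frac{2M\,P(D\ge L)}L\le0.03.$$
Some choice of the $t_k$ therefore has average bit error at most $0.265$. Fano's inequality gives $I(\vec{\mathbf S};\mathbf T)\ge N(\log2-H_B(0.265))$. The total launch time is at most $2LN\le200M\tau$. By monotonicity, (12) implies
$$C_g(M,\tau)\gtrsim\sqrt{M\tau}.\tag{13}$$

For large $\tau$, use i.i.d. exponential launch times of mean $\tau$. A unit-mean delay has differential entropy at most $1$, so $I(S_m;T_m)\ge\log\tau$. Equation (2) then gives
$$W(M,\tau)\ge M\log(\tau/M).\tag{14}$$

**Theorem 2. The Order of the Capacity for $\tau\ge1$:** *For all $M\ge1$ and $\tau\ge1$, with absolute constants,*
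$$W(M,\tau)\asymp C_e(M,\tau)\asymp M\log\big(1+\sqrt{\tau/M}\big).$$
*In addition, $C_e(M,\tau)\gtrsim\sqrt{M\tau}$ whenever $\max\{1,\log^2M\}\le M\tau\le M^2$.*

**Proof: Theorem 2.** For $1\le\tau\le M$, use (9) and (13). For $\tau\ge M$, use (10), (14) and $W(M,\tau)\ge W(M,M)\gtrsim M$. The last assertion is (13). $\bullet$

At high load $\rho=M/\tau$, with $\tau\ge1$, the capacity per token is thus of order $\rho^{-1/2}$. The lower bound (3) is asymptotic to $(\log\rho)/(2\rho)$. It can therefore be improved by a factor of order $\sqrt\rho/\log\rho$, and by no more.

## VI. An Upper Bound for $W$ With Short Launch Times

### A. The First-Passage Density

We work in the short-launch regime. Fix $\eta\in(0,\frac18)$ and set $y=\frac12-3\eta$. In this section, constants and $o(1)$ terms may depend on $\eta$, on the fixed functions chosen below, and on the bound for $\ell/\log M$. They are uniform over schedules and cells.

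By smoothing $\phi_*$, choose a probability density $\phi$ with the following properties.

- It vanishes outside $[0,2]$, is positive on $(0,1]$, and has a Lipschitz derivative on $\mathbb R$.
- It equals $\kappa s^2$ on $[0,s_0]$, for some $\kappa>0$ and $0<s_0\le\frac12$.
- Its mean is at most $\frac12+\eta$, and $\|\phi\|_2^2\le\frac89+\eta$.

For $s\ge0$, write $\sigma=1+s$ and define
$$j(\sigma)=\log\Big(\ell\Big(1+\frac\sigma x\Big)\Big),\qquad\psi(s)=\frac{2y\,j(\sigma)}{\Lambda^2\sigma^2}\,\omega(\sigma),\tag{15}$$
$$\omega(\sigma)=\Big(1+\frac{\sqrt\ell}\sigma\Big)\Big(1+\frac x\sigma\Big)^{-1/2}\Big(1+\frac\sigma{\ell^2\sqrt M}\Big)^{-1}.$$
The factor $j(\sigma)/\sigma^2$ will make all useful launch times equally costly per nat. The factor $\omega$ handles the two ends of that range.

As a function of $\log\sigma$, the function $\log\psi$ has first derivative in $[-4,-\frac32+\frac1{\log\ell}]$ and bounded second derivative. Also $j(1)\lesssim\ell$. For large $\ell$, it follows that $\psi$ is decreasing and
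$$\psi(s)\lesssim\ell^{-1/2}\sigma^{-5/4},\qquad\sigma(|\psi'|+|\psi''|)\lesssim\psi.\tag{16}$$

To bound the first moment of $\psi$, use
$$\omega\le\frac{\sqrt\ell}\sigma+\min\Big\{1,\sqrt{\frac\sigma x},\frac{\ell^2\sqrt M}\sigma\Big\}$$
in the integral $\int_1^\infty j\omega\,d\sigma/\sigma$. The first term contributes $O(\ell^{3/2})$. The second contributes $O(\ell)$ outside $[\max\{1,x\},\ell^2\sqrt M]$. Inside that interval, it contributes at most
$$\int_{\max\{1,x\}}^{\ell^2\sqrt M}\Big(\log\frac\sigma x+\log2\ell\Big)\frac{d\sigma}\sigma=\frac{\Lambda^2}2+O(\ell\log\ell).$$
Therefore
$$\int_0^\infty\sigma\psi\,ds\le y+o(1).\tag{17}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,\frac12]$ and one on $[1,\infty)$. Define
$$g=(1-\epsilon)\phi+\chi\psi,\qquad\epsilon=\int\chi\psi=O(\ell^{-1/2}).$$
For large $\ell$, this is a uniformly bounded probability density with mean at most $1-\eta$. Our final density $g^\star$ is the convolution of $g$ with the exponential density of mean $\eta$. Its mean is at most one.

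### B. Bounding the Mutual Information

Call a schedule *ordinary* if $B\le\eta s_0M/2$. Steps 1–5 concern the density $g$ and ordinary schedules. Step 6 treats $g^\star$ and all inputs. Put
$$\beta=\frac\Lambda{2\sqrt{yM}},\qquad\sigma_*=\ell\sqrt M.$$

**Step 1: The cells and the background.** Let $w=2/\eta$ and $\theta\in[0,w)$. Take $J_0=[0,s_0)$, and cut $[s_0,\infty)$ at the points $\theta+kw$, $k\ge1$, to obtain $J_1,J_2,\dots$. These latter cells have lengths between $1$ and $2w$. All estimates below are uniform in $\theta$.

Use the default $q_0=Mg$. For $k\ge1$, let $\sigma_k$, $j_k$ and $b_k$ be the values of $\sigma$, $j$ and $M\psi$ at the right endpoint of $J_k$.

By (16), $g\ge\psi$ on $[s_0/2,\infty)$ for large $\ell$. An ordinary schedule launches at least $(1-\eta)M$ tokens by time $s_0/2$. For each such token and each $s\ge s_0$, we have $g_m(s)\ge\psi(s-t_m)\ge\psi(s)$. Thus
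$$q_0\ge b_k,\qquad\nu\ge(1-\eta)b_k\qquad\text{on }J_k,\ k\ge1.\tag{18}$$

Define
$$U=\sum_m|g_m-g|,\qquad n_k=\sum_m\|g_m-g\|_{J_k},\qquad u_k=\sum_m\|g_m-g\|_{L^2(J_k)},\qquad A_k=\frac{n_k}{\sqrt{b_k}}.$$
Then $u_k\lesssim n_k$, and $U\le n_k$ on $J_k$. Since $g$ is bounded, (4) gives
$$V^{1/2}\le U,\qquad V\lesssim U,\qquad V^{3/4}\lesssim\min\{U,\nu\}.$$
Taking $\gamma=\frac12,\frac23,\frac34$ yields
$$\int_{J_k}F\lesssim\min\{n_k,A_k^{2/3},A_k\},\qquad k\ge1.\tag{19}$$
Since $q_0\le U+\nu$, we also have everywhere
$$F\lesssim\frac{\min\{U,\nu\}}{\sqrt\nu}\le\frac U{\sqrt{\max\{U,\nu\}}}\lesssim\frac U{\sqrt{q_0}}.\tag{20}$$

Take $p_0=\tau$. For $k\ge1$, take $p_k=e^{-j_k}$ if $\sigma_k\le\sigma_*$, and $p_k=x\sigma_*/\sigma_k^2$ otherwise. Then
$$\sum_kp_k\lesssim\tau+\frac x\ell\log\Big(1+\frac{\sigma_*}x\Big)+x\lesssim x.\tag{21}$$

**Step 2: The leading cell.** Put $\kappa'=(1-\epsilon)\kappa$. On $J_0$,
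$$q_0=\kappa'Ms^2,\qquad\nu=\kappa'\sum_m(s-t_m)_+^2,\qquad U=q_0-\nu\le2\kappa'sB.$$
Thus $U/\sqrt{q_0}\le A_0$, where $A_0=2B\sqrt{\kappa'/M}$. By (5) and (20), the unflagged cost is $O(A_0+A_0^2)$.

The function $\sqrt\nu$ has Lipschitz constant at most $\sqrt{\kappa'M}$, which is the slope of $\sqrt{q_0}$. Hence $r=\sqrt\nu-\sqrt{q_0}$ is nonincreasing, and $|r|\le A_0$. With $q=(\sqrt{q_0}+\tilde r)^2$, equations (6), (7) and (20) bound the flagged cost by $O(\ell+A_0)$. Flagging exactly when $A_0>\sqrt\ell$ gives
$$\Gamma_0\lesssim A_0\sqrt\ell=o(\beta)B.\tag{22}$$

**Step 3: Cells with $k\ge1$ and $\sigma_k\le\sigma_*$.** Use $r=(\nu-q_0)/\sqrt{b_k}$ and $q=q_0+\sqrt{b_k}\,\tilde r$. Put
$$z_k=\frac{u_k}{\sqrt{2(1-\eta)b_k}}.$$
Apart from $\int F$, equations (5), (7) and (18) bound the cost by $z_k^2$ when the cell is unflagged, and by $j_k+O(1+A_k^{2/3})$ when it is flagged. From (15),
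$$\sqrt{\frac{j_k}{2b_k}}=\frac{\beta\sigma_k}{\sqrt{\omega(\sigma_k)}},\qquad j_k\ge\log\ell.\tag{23}$$

Suppose first that $\sigma_k\ge x\sqrt\ell$. Flag exactly when $z_k^2>j_k$. A flagged cell then has $A_k\gtrsim z_k\ge1$. In either case, (19) gives $\Gamma_k\le z_k\sqrt{j_k}+O(A_k)$. The last two factors of $\omega$ are $1+o(1)$ on these cells, so (23) gives
$$\Gamma_k\le\frac{1+o(1)}{\sqrt{1-\eta}}\,\beta\,\hat\sigma_ku_k+o(\beta)\sigma_kn_k,\qquad\hat\sigma_k=\min\{\sigma_k,\sigma_k^{3/2}\ell^{-1/4}\}.\tag{24}$$

If $\sigma_k<x\sqrt\ell$, always flag. Then $\Gamma_k\lesssim\log\ell+A_k^{2/3}$. Apply $A^{2/3}\le\lambda A+\lambda^{-2}$ with $\lambda=(1+x/\sigma_k)^{-1/4}$. By (23), $\lambda A_k=o(\beta)\sigma_kn_k$. The remaining terms sum to
$$\sum_{\sigma_k<x\sqrt\ell}\Big(\log\ell+\sqrt{1+x/\sigma_k}\Big)\lesssim x\sqrt\ell\log\ell=o(x\Lambda).\tag{25}$$

**Step 4: Cells with $\sigma_k>\sigma_*$.** Here $b_k\gtrsim\ell^{-4}(\sigma_*/\sigma_k)^3$, so
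$$1+\log(1/p_k)+\log(1+1/b_k)\lesssim\ell+\log(\sigma_k/\sigma_*)\lesssim\sigma_k/\sqrt M.$$
If $n_k\le1$, leave the cell unflagged. Then $\nu/q_0\le1+1/b_k$, and (6) and (19) give $\Gamma_k\lesssim\sigma_kn_k/\sqrt M$.

If $n_k>1$, flag the cell with $r=\nu-q_0$ and $q=q_0+\tilde r$. Then $d(\nu,q)\le\tilde r-r\le1+(\tilde r-r)^2$, and (7) and (19) give the same bound. Since $M^{-1/2}=o(\beta)$, in both cases
$$\Gamma_k=o(\beta)\sigma_kn_k.\tag{26}$$

**Step 5: Summing over tokens.** Let $\theta$ be uniform on $[0,w)$. We claim that
$$\sum_{k\ge1}\sigma_kn_k\lesssim B,\qquad E_\theta\sum_{k\ge1}\hat\sigma_ku_k\le\big((1+\eta)\|\phi\|_2+o(1)\big)B.\tag{27}$$
The first bound also shows that only finitely many cells were flagged. It suffices to prove both bounds for one token launched at time $t$.

For a function $f$, write $f^t=f(\cdot-t)$ and $\mathcal N(f)=\int_0^\infty\sigma(|f|+|f'|)\,ds$. The cell lengths are bounded above and below, so $\sum_{k\ge1}\sigma_k\|f\|_{J_k}\lesssim\mathcal N(f)$.

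We have $\mathcal N(\phi^t-\phi)\lesssim t$. This follows from smoothness for $t\le1$ and from compact support for $t\ge1$.

For $f=\chi\psi$, integrating the derivative of the shift and using (16) gives
$$\mathcal N(f^t-f)\lesssim t(1+t)\ell^{-1/2}.$$
The triangle inequality, (16) and (17) give
$$\mathcal N(f^t-f)\lesssim1+t\ell^{-1/2}.$$
Use the first bound for $t\le\ell^{1/4}$ and the second otherwise. Then $\mathcal N(f^t-f)\lesssim t\ell^{-1/4}$ for all $t$. This proves the first part of (27), and shows that $\chi\psi$ contributes $o(1)t$ to the second.

It remains to bound $\sum_k\hat\sigma_k\|\phi^t-\phi\|_{L^2(J_k)}$. If $t\le\ell^{1/4}$, only cells with $\sigma_k\lesssim\ell^{1/4}$ contribute. On them $\hat\sigma_k\lesssim\ell^{-1/8}\sigma_k$, so the sum is $o(1)t$. If $t>\ell^{1/4}$, the sum is at most
$$O(1)+(t+O(1))\sum_k\|\phi^t\|_{L^2(J_k)}.$$
The last sum equals $\|\phi\|_2$ unless a cut falls in $[t,t+2]$. That event has probability at most $2/w=\eta$, and the sum is then at most $\sqrt2\|\phi\|_2$. This proves (27).

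Bound (8) holds for every $\theta$, so we may average it. Equations (21)–(27) show that every input supported on ordinary schedules satisfies
$$I(\vec{\mathbf S};\mathbf T)\le\Big(\frac{1+\eta}{\sqrt{1-\eta}}\|\phi\|_2+o(1)\Big)\beta\,E[B]+o(x\Lambda).\tag{28}$$

**Step 6: Arbitrary inputs.** Now use $g^\star$ and any input with $E[B]\le M\tau$. Let $\pi$ be the probability that the schedule is not ordinary. Markov's inequality gives $\pi\lesssim\tau$. Revealing whether the schedule is ordinary costs at most $H_B(\pi)\lesssim\tau\ell=o(x\Lambda)$.

The channel with density $g^\star$ is a degradation of the channel with density $g$, so (28) applies conditionally on an ordinary schedule. It is also a degradation of the exponential channel with mean delay $\eta$. By (9), after rescaling time, the other schedules contribute at most a constant times
$$\pi\sqrt{M+M\tau/\pi}\le\pi\sqrt M+\sqrt{\pi M\tau}\lesssim x.$$
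Since $\beta M\tau=x\Lambda/(2\sqrt y)$, we obtain
$$\limsup\frac{C_{g^\star}(M,\tau)}{x\Lambda}\le\frac{(1+\eta)\sqrt{8/9+\eta}}{2\sqrt{(1-\eta)(1/2-3\eta)}}.\tag{29}$$

**Theorem 3. An Upper Bound on the Worst-Case Capacity:** *In the short-launch regime,*
$$W(M,\tau)\le\big(\tfrac23+o(1)\big)x\Lambda.$$

**Proof: Theorem 3.** The density $g^\star$ has mean at most one, so $W\le C_{g^\star}$. Let $\eta\downarrow0$ in (29). $\bullet$

## VII. A Lower Bound for Arbitrary First-Passage

A density of unit mean cannot supply a large background on every time scale. The transmitter will find a quiet scale and send sparse pulses there. No regularity of the density is needed.

**Theorem 4. A Lower Bound from Sparse Pulses:** *In the short-launch regime, let $g^{(M)}$ be unit-mean densities converging weakly to a law $G_\infty$ of mean $m_\infty$. Let $f:[0,\infty)\to[0,1]$ be continuous with bounded support, and suppose that $\alpha=\int f\,dG_\infty>0$. Then, for every $y>1-m_\infty$,*
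$$\liminf\frac{C_{g^{(M)}}(M,\tau)}{x\Lambda}\ge\frac\alpha{2\|f\|_2\sqrt y}.$$

**Proof: Theorem 4.** Extend $f$ by zero to the negative axis, and choose $a$ so that $f$ vanishes on $[a,\infty)$. Fix $\eta\in(0,\frac12)$.

**Step 1: Finding quiet windows.** Put
$$L_0=\max\{1,x\}e^{\sqrt\ell},\qquad L_1=\sqrt M/\ell^2,\qquad v(t)=M\,E f(D-t)^2.$$
For every fixed $K$, we have $E[D;D\ge L_0]\le1-E\min\{D,K\}+K/L_0$. Weak convergence therefore gives $E[D;D\ge L_0]\le y$ for large $M$. Since $f(D-t)\ne0$ requires $t\le D$,
$$\int_{L_0}^{L_1}t\,v(t)\,dt\le M\|f\|_2^2\,y.$$
On the other hand,
$$\int_{L_0}^{L_1}\log\frac tx\,\frac{dt}t=(1-o(1))\frac{\Lambda^2}2.$$

Split $[L_0,L_1]$ into blocks $[L,(1+\eta)L)$. Discarding the last incomplete block changes the second integral by $O(\ell)$. On some block, the ratio of the first integral to the second is at most $(1+o(1))\,2M\|f\|_2^2y/\Lambda^2$. The average of $v$ on that block is then at most $(1+o(1))b$, where
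$$j=\log\frac Lx\in[\sqrt\ell,\ell],\qquad b=\frac{2M\|f\|_2^2\,y\,j}{\Lambda^2L^2}.$$
By Markov's inequality, $v\le(1+\eta)b$ on a subset of the block of measure at least $\eta^2L/2$. For large $M$, we can greedily choose $N=\lfloor L/\ell\rfloor$ points $t_1,\dots,t_N$ in this subset at mutual distances at least $a$. The windows $[t_k,t_k+a)$ are disjoint.

**Step 2: The input.** Set
$$h=\sqrt{2bj},\qquad n=\Big\lceil\frac{(1+4\eta)h}\alpha\Big\rceil,\qquad p=\frac{M\tau}{(1+\eta)LNn}.$$
Since $L\le L_1$, we have $b\gtrsim\ell^2j$. Hence $h\to\infty$, $h=o(b)$ and $b=o(h^2)$. Also
$$Nn\asymp\sqrt M\,j/\ell^2,\qquad p\asymp e^{-j}\ell^2/j.$$
It follows that $Nn\le M$ for large $M$, that $e^{-j}=O(p)$, and that $\log(1/p)\sim j$.

Reserve $N$ disjoint batches of $n$ tokens. Let $X_1,\dots,X_N$ be i.i.d. Bernoulli$(p)$. Launch batch $k$ at time $X_kt_k$ and all unreserved tokens at zero. The expected total launch time is at most $M\tau$.

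**Step 3: Detection.** The receiver computes $Y_k=\sum_mf(S_m-t_k)$, which does not require labels. It sets $\hat X_k=1$ if
$$Y_k\ge M\,Ef(D-t_k)+(1+2\eta)h.$$
Write $Y_k=Z_k-R_k+X_kP_k+Q_k$, where:

- $Z_k=\sum_{m=1}^Mf(D_m-t_k)$ is the response if every token leaves at zero;
- $R_k\ge0$ is the part of $Z_k$ due to tokens that actually leave later;
- $P_k$ is the sum of $f(D_m)$ over batch $k$;
- $Q_k\ge0$ is the response to the other delayed batches.

The variable $Z_k$ is independent of the bits and has variance at most $v(t_k)\le(1+\eta)b$. For large $M$, Bernstein's inequality gives
$$P\big(Z_k-EZ_k\ge(1+\eta)h\big)\le\exp\Big(-\frac{(1+\eta)j}{1+h/(3b)}\Big)\le e^{-j}.$$
Each token arrives in at most one window, so $\sum_kEQ_k\le pNn$. Also $Q_k$ is independent of $X_k$. The false-alarm probability, averaged over $k$, is therefore at most
$$e^{-j}+\frac{pn}{\eta h}=O(p).$$

Now condition on $X_k=1$. Chebyshev's inequality gives $(Z_k-EZ_k)/h\to0$ and $P_k/n\to\alpha$ in probability. The conditional mean of $R_k$ is at most $NnP(D\ge L)\le n/\ell=o(h)$. Since $\alpha n\ge(1+4\eta)h$, the miss probability tends to zero uniformly in $k$.

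**Step 4: The information.** Let $(X,\hat X)$ be $(X_k,\hat X_k)$ at a uniformly random index. Then $P(\hat X=1)=O(p)$ and $P(\hat X=1\mid X=1)\to1$. Keeping only the divergence term for $X=1$ gives
$$I(X;\hat X)\ge(1-o(1))\,p\log(1/p).$$
The bits are independent, and mutual information is convex in the channel. Hence
$$I(\vec{\mathbf S};\mathbf T)\ge\sum_kI(X_k;\hat X_k)\ge(1-o(1))Npj=\frac{1-o(1)}{(1+\eta)(1+4\eta)}\cdot\frac{\alpha\,x\Lambda}{2\|f\|_2\sqrt y}.$$
Let $\eta\downarrow0$. $\bullet$

## VIII. The Minmax Capacity

### A. The Sharp Constant and the Worst Density

The two bounds combine to give the main theorem.

**Theorem 5. Worst-Case Capacity With Short Launch Times:** *Suppose that $\tau\to0$ and $\log(1/\tau)=O(\log M)$. Then*
$$W(M,\tau)=\Big(\frac23+o(1)\Big)\,\tau\sqrt M\,\sqrt{\log^2\frac1\tau-\log_+^2\frac1{\tau\sqrt M}}.$$
*If unit-mean densities $g^{(M)}$ satisfy $C_{g^{(M)}}(M,\tau)\sim W(M,\tau)$ along such a sequence, then they converge weakly to $\phi_*$.*

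**Proof: Theorem 5.** Theorem 3 is the upper bound. Unit-mean laws on $[0,\infty)$ form a tight family, so for the lower bound it suffices to consider a weakly convergent sequence of densities.

Apply Theorem 4 with $f(s)=(1-\frac23s)_+$, and put $y_0=1-m_\infty\ge0$. Then
$$\|f\|_2^2=\frac12,\qquad\alpha\ge1-\frac23m_\infty=\frac{1+2y_0}3.$$
Letting $y\downarrow y_0$ gives
$$\liminf\frac{C_{g^{(M)}}(M,\tau)}{x\Lambda}\ge\frac{1+2y_0}{3\sqrt{2y_0}}\ge\frac23,$$
where the middle expression is infinite if $y_0=0$. This proves the formula.

The last inequality is strict unless $y_0=\frac12$. Every weak limit $G_\infty$ of an asymptotically worst sequence therefore has mean $\frac12$. Theorem 4 then forces
$$\int f\,dG_\infty\le\sqrt{8/9}\,\|f\|_2$$
for every nonnegative continuous $f$ of bounded support. Hence $G_\infty$ has a density $g_\infty$ with $\|g_\infty\|_2^2\le\frac89$. But
$$\int g_\infty\phi_*\ge\frac43\Big(1-\frac23\cdot\frac12\Big)=\frac89=\|\phi_*\|_2^2.$$
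Thus $\|g_\infty-\phi_*\|_2^2\le0$, and every weak limit equals $\phi_*$. $\bullet$

In particular, for fixed $a>0$,
$$W(M,M^{-a})\sim M^{1/2-a}\log M\times\begin{cases}\frac23a&a\le\frac12,\\[2pt]\frac23\sqrt{a-\frac14}&a\ge\frac12.\end{cases}$$

Theorem 5 holds along every sequence in its regime. For each fixed $a>0$, it therefore gives uniform bounds on $M^{-a}\le\tau\le\tau_0$ for some $\tau_0>0$. Monotonicity and Theorem 2 cover $\tau_0\le\tau\le1$. With constants depending only on $a$,
$$W(M,\tau)\asymp\tau\sqrt M\log(e/\tau),\qquad M^{-a}\le\tau\le1.\tag{30}$$

### B. The Gap Between Exponential and Worst-Case First-Passage

**Theorem 6. The Largest Gap:** *As $M\to\infty$,*
$$\sup_{\tau>0}\frac{C_e(M,\tau)}{W(M,\tau)}=(1+o(1))\,\frac{\sqrt{3M}}{\log M}.$$

**Proof: Theorem 6.** If $\log(1/\tau)\sim\log M$, Theorem 5 gives
$$W(M,\tau)\sim\tau\sqrt{M/3}\,\log M.\tag{31}$$
At $\tau=1/(M\log M)$, equation (1) gives $C_e\sim M\tau$. This proves the lower bound.

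For the upper bound, put $\tau_1=(\log M)^3/M$ and consider four ranges.

- For $\tau\le\tau_1$, we have $C_e\le M\tau$ and $W(M,\tau)/\tau\ge W(M,\tau_1)/\tau_1$. By (31), the ratio is at most $(1+o(1))\sqrt{3M}/\log M$.
- For $\tau_1\le\tau\le M^{-1/4}$, equation (11) gives $C_e=o(M\tau)$ uniformly. By (30), the ratio is $o(\sqrt M/\log M)$.
- For $M^{-1/4}\le\tau\le1$, equations (9) and (30) bound the ratio by $O(M^{1/4})$.
- For $\tau\ge1$, Theorem 2 bounds it by a constant. $\bullet$

## IX. Discussion & Conclusion

For one token, [1] and [4] distinguish two cases: exponential first-passage is worst under a mean constraint, but not under a deadline. For many identical tokens, the mean-constrained statement holds up to a constant factor when $\tau\ge1$. For shorter launch times, it can fail by a factor asymptotic to $\sqrt{3M}/\log M$, and by no more.

The form of the worst density has a simple explanation. A labeled token is limited by the Shannon entropy of its delay, which the exponential maximizes. A pulse in a large background is limited by its $L^2$ norm, which a triangular density minimizes for a given mean. If the tail uses a fraction $y$ of the mean, the least squared norm of the remaining part is $4/(9(1-y))$, while the background is proportional to $y$. The resulting capacity coefficient is $1/(3\sqrt{y(1-y)})$, whose minimum is $2/3$ at $y=1/2$.

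Our construction uses two features of the model. Every token must be launched, since the early tokens supply the background. The density is also chosen with knowledge of $M$ and $\tau$. We do not claim the same asymptotics for one fixed density or for a transmitter that may withhold tokens.

When $\tau$ is fixed or proportional to $M$, we have determined the order of $W$ but not its leading constant. Theorem 5 also leaves out launch times smaller than every power of $1/M$, although Theorem 6 includes them.
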